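\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\Prob}[1]{\mathsf{P}\!\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\| #1\|_2}
\newcommand{\A}{\mathbf{A}}
\newcommand{\al}{\mathbf{a}^{(l)}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
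\newcommand{\Ssl}{\mathcal{S}_{s,L}}
\newcommand{\Fbar}{\bar{F}}
\newcommand{\eps}{\varepsilon}

\title{Hard-Thresholding for Distributed One-Bit Compressed Sensing:\\ An Elementary Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maly and Palzer proved that one hard-thresholding step uniformly approximates $L$ jointly $s$-sparse signals in $\R^n$ up to an error $\mathcal{O}(\sqrt{\delta})$, given $m$ Gaussian one-bit measurements of each with $mL\gtrsim\delta^{-2}s(\ln(en/s)+L)$. We give a short proof from first principles. It controls the back projection $\A^T\sign(\A\z)$ at one fixed point $\z$ and obtains uniformity from the fact that the sign function is non-decreasing. No restricted isometry property, covering or empirical process theory is involved, and the error bound improves to $\mathcal{O}(\delta\sqrt{\ln(e/\delta)})$.
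\end{abstract}

\section{Introduction}\label{sec:Introduction}

Compressed sensing asks how few linear measurements $\A\x$, with $\A\in\R^{m\times n}$, determine an $s$-sparse vector $\x\in\R^n$. For Gaussian $\A$, a number of order $s\ln(en/s)$ is enough (see \cite{FR}). In \textit{one-bit compressed sensing} \cite{BB} only
\begin{align*}
    \y=\sign(\A\x)
\end{align*}
is recorded. The direction of $\x$ can still be approximated at the same cost, and it even suffices to keep the $s$ largest entries of the back projection $\A^T\y$, see \cite{JDV}, \cite{Foucart}.

In \textit{distributed compressed sensing} \cite{Baron}, $L$ signals with a common support are measured by separate sensors. Maly and Palzer \cite{MP} showed that the sensors can share the cost of locating the support even when they record only signs. By their main theorem, hard-thresholding needs just $\mathcal{O}(s)$ bits per signal for a fixed accuracy once $L\ge\ln(en/s)$.

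The difficulty of such results lies in their uniformity. One draw of $\A$ has to serve all signals, although $\y$ depends discontinuously on $\x$. There are two common ways to deal with this.

The first is due to Foucart \cite{Foucart} and is followed in \cite{MP} and \cite{FJ}. It derives an error of order $\sqrt\delta$ from a restricted isometry property (RIP) with constant $\delta$ for the norm $\|\A\z\|_1$. The work then goes into proving the RIP with the exact dependence $\delta^{-2}$, which the usual argument with a single $\delta$-net misses by a logarithm. In \cite{MP}, which builds on \cite{PV14}, this takes a covering number estimate, Dudley's inequality, symmetrization, the Ledoux--Talagrand contraction principle, and Gaussian concentration for Lipschitz functions.

The second treats the points of a net first and then shows, by a further uniform probabilistic estimate, that few signs change between a signal and a nearby net point. Arguments of this type for a single signal appear in \cite{PV13}, \cite[Sec.~5]{GS}, \cite{MM} and \cite{ABC}. They can give faster error decay, at the price of a longer analysis.

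\subsection{Contribution}

We prove the main theorem of Maly and Palzer \cite[Thm.~4]{MP} without either kind of uniform estimate. The map $\z\mapsto\A^T\sign(\A\z)$ is \textit{monotone} for every matrix $\A$. As a consequence, if it is far from its mean at one signal, then it is far from its mean on a whole ball next to that signal. A tail bound at one fixed point shows that the set of such points has small expected volume, so it is unlikely to contain a ball. The complete proof uses Gaussian integrals, Fubini's theorem, a union bound over supports, and the inequalities of Jensen, Markov and Cauchy--Schwarz. It gives explicit constants and a smaller error than in \cite{MP}.

Several ingredients have a history. Testing a monotone map at a shifted point is Minty's trick \cite{Minty}. That convexity or monotonicity turns pointwise into uniform convergence is classical in analysis \cite[Thm.~25.7]{Rockafellar} and in asymptotic statistics \cite{Ritov}, \cite{Pollard}. The closest precedent we know for Lemma~\ref{lem:Ball} is Niemiro's treatment of subgradients of convex empirical risks \cite{Niemiro}. Monotone operators are also combined with measure estimates in recent work on stochastic optimization \cite{ADS}. The mean of the back projection is computed in \cite{PV13}, the Gaussian averaging in Section~\ref{sec:ProofLemma} is a standard device (cf.\ \cite{HKZ}), and the final thresholding estimate is that of \cite[Prop.~2]{JDV}, also used in \cite{Foucart} and \cite{MP}. Our contribution is the observation that monotonicity can replace all of the uniform machinery in this problem. We are not aware of an earlier proof of this kind in one-bit compressed sensing. No result from the works just cited is assumed below.

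\subsection{Outline}

Section~\ref{sec:Setup} recalls the measurement model. The results are stated in Section~\ref{sec:Main} and proved in Section~\ref{sec:Proofs}. Section~\ref{sec:Conclusion} closes with two questions.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. A vector $\z\in\R^{nL}$ consists of blocks $\z_1,\dots,\z_L\in\R^n$ and is identified with the $n\times L$ matrix that has these blocks as columns. Its support $\supp(\z)\subset[n]$ indexes the non-zero rows. For $\T\subset[n]$ we put
\begin{align*}
    \V_\T=\{\z\in\R^{nL}\colon\supp(\z)\subset\T\},
\end{align*}
a subspace of dimension $|\T|L$, and write $\z_\T$ for the orthogonal projection of $\z$ onto it. The function $\sign$ equals $1$ on $[0,\infty)$ and $-1$ elsewhere, and is applied entrywise. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\section{Problem Setup}\label{sec:Setup}

We use the model of \cite{MP}. Let $n,m,L$ be positive integers and $s\in[n]$. The matrix
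\begin{align}\label{eq:A}
    \A=\mathrm{diag}\bigl(\A^{(1)},\dots,\A^{(L)}\bigr)\in\R^{mL\times nL}
\end{align}
has blocks $\A^{(l)}\in\R^{m\times n}$ whose rows $\al_i$, $i\in[m]$, $l\in[L]$, are independent standard Gaussian vectors. Signal ensembles are taken from
\begin{align*}
    \Ssl=\bigl\{\x\in\R^{nL}\colon|\supp(\x)|\le s,\ \norm{\x_l}=\norm{\x}/\sqrt L\ \text{ for all } l\in[L]\bigr\}
\end{align*}
and observed through $\y=\sign(\A\x)$. The estimate of $\x$ is
\begin{align}\label{eq:HT}
    \hat\x=\mathbb{H}_s(\theta\A^T\y),\qquad\theta=\sqrt{\frac{\pi}{2Lm^2}},
\end{align}
where $\mathbb{H}_s$ retains $s$ rows of largest $\ell_2$-norm and sets the others to zero. Ties may be broken in any way. We regard the back projection and its mean as maps on all of $\R^{nL}$,
\begin{align*}
    F(\z)=\theta\A^T\sign(\A\z),\qquad\Fbar(\z)=\E{F(\z)}.
\end{align*}
Thus $\hat\x=\mathbb{H}_s(F(\x))$, and the $l$-th block of $F(\z)$ is
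\begin{align}\label{eq:Block}
    F(\z)_l=\theta\sum_{i=1}^m\sign\bigl(\ip{\al_i}{\z_l}\bigr)\,\al_i.
\end{align}

\section{Main Results}\label{sec:Main}

The only concentration estimate we need concerns a sum of independent vectors at a fixed point $\z$.

\begin{lemma}[Concentration at one point]\label{lem:Point}
    Fix $\z\in\R^{nL}$ and $\T\subset[n]$, and let $d=|\T|L$. For every $t>0$,
    \begin{align*}
        \Prob{\norm{(F(\z)-\Fbar(\z))_\T}>t}\le2^{d/2}\exp\left(-\frac{t^2mL}{4\pi}\right).
    \end{align*}
\end{lemma}

Monotonicity of $F$ turns this into the following uniform guarantee.

\begin{theorem}\label{thm:HT}
    Let $\delta\in(0,1]$, let $\A$ be as in \eqref{eq:A}, and assume that
    \begin{align}\label{eq:Meas}
        mL\ge8\pi\,\delta^{-2}s\bigl(\ln(en/s)+L\bigr).
    \end{align}
    With probability at least $1-\exp(-\delta^2mL/(2\pi))$, the estimate \eqref{eq:HT} satisfies
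    \begin{align}\label{eq:Error}
        \norm{\x-\hat\x}\le48\,\delta\sqrt{\ln(e/\delta)}\le48\sqrt\delta
    \end{align}
    simultaneously for all $\x\in\Ssl$ with $\norm{\x}=1$.
\end{theorem}

\begin{remark}
    We compare the theorem with earlier results.\\
    $(i)$ It contains \cite[Thm.~4]{MP}. There $\delta\in(0,1)$ is an RIP constant, the hypothesis is \eqref{eq:Meas} with an unspecified absolute constant, and the conclusion is $\norm{\x-\hat\x}\lesssim\sqrt\delta$ with probability at least $1-2\exp(-\delta^2mL/(4\pi))$. In particular, $m\ge16\pi\delta^{-2}s$ is sufficient when $L\ge\ln(en/s)$.\\
    $(ii)$ By the first bound in \eqref{eq:Error}, an error $\eta\in(0,1)$ is reached when $mL$ exceeds $s(\ln(en/s)+L)$ by a factor of order $\eta^{-2}\ln(e/\eta)$. The corresponding factor in \cite{MP} is $\eta^{-4}$. We claim no new rate for $L=1$, where iterative methods are known to achieve uniform error decay $m^{-1/2}$ \cite{ABC} and, up to logarithms, $m^{-1}$ \cite{MM}.\\
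    $(iii)$ The $\ell_1/\ell_{2,1}$-RIP of \cite[Lemma~2]{MP} is of independent interest. It is neither used nor reproved here.
\end{remark}

\section{Proofs}\label{sec:Proofs}

Section~\ref{sec:Properties} records two properties of the back projection. Lemma~\ref{lem:Point} is proved in Section~\ref{sec:ProofLemma} and Theorem~\ref{thm:HT} in Section~\ref{sec:ProofTheorem}.

\subsection{Properties of $F$}\label{sec:Properties}

\begin{lemma}\label{lem:Properties}
    For all $\z\in\R^{nL}$ and all $\x\in\Ssl$ with $\norm{\x}=1$,
    \begin{align}
        \ip{F(\z)-F(\x)}{\z-\x}&\ge0,\label{eq:Monotone}\\
        \norm{\Fbar(\z)-\x}&\le2\norm{\z-\x}.\label{eq:Mean}
    \end{align}
\end{lemma}

\begin{proof}
    The left-hand side of \eqref{eq:Monotone} equals $\theta\ip{\sign(\A\z)-\sign(\A\x)}{\A\z-\A\x}$. This is non-negative because $\sign$ is non-decreasing.

    If $\g$ is standard Gaussian and $\uu$ is a unit vector, then $\E{\sign(\ip{\g}{\uu})\g}=\sqrt{2/\pi}\,\uu$, since the part of $\g$ orthogonal to $\uu$ is centered and independent of $\ip{\g}{\uu}$. So \eqref{eq:Block} gives $\Fbar(\z)_l=L^{-1/2}\z_l/\norm{\z_l}$ if $\z_l\ne\mathbf{0}$, and $\Fbar(\z)_l=\mathbf{0}$ otherwise. As $\norm{\x_l}=L^{-1/2}$, in both cases
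    \begin{align*}
        \norm{\Fbar(\z)_l-\z_l}\le\bigl|\norm{\x_l}-\norm{\z_l}\bigr|\le\norm{\x_l-\z_l}.
    \end{align*}
    Hence $\norm{\Fbar(\z)-\z}\le\norm{\x-\z}$, and \eqref{eq:Mean} follows from the triangle inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:Point}}\label{sec:ProofLemma}

\begin{proof}[Proof of Lemma \ref{lem:Point}]
    Put $\q=(F(\z)-\Fbar(\z))_\T$ and fix $\w\in\V_\T$. By \eqref{eq:Block}, $\ip{\q}{\w}$ is a sum of independent terms $\xi-\E{\xi}$, one for each pair $(i,l)$, where $\xi=\theta\,\sign(\ip{\al_i}{\z_l})\ip{\al_i}{\w_l}$. Jensen's inequality and $ab\le(\frac{a+b}{2})^2$ give
    \begin{align*}
        \E{e^{\xi-\E{\xi}}}\le\E{e^{\xi}}\E{e^{-\xi}}\le\bigl(\E{\cosh\xi}\bigr)^2=e^{\theta^2\norm{\w_l}^2}.
    \end{align*}
    The equality holds because $\cosh$ is even, so that $\xi$ may be replaced by the Gaussian variable $\theta\ip{\al_i}{\w_l}$. Multiplying over $(i,l)$ we find $\E{e^{\ip{\q}{\w}}}\le e^{m\theta^2\norm{\w}^2}$.

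    Now take $\w=\g/(2\theta\sqrt m)$, with $\g$ standard Gaussian in $\V_\T$ and independent of $\A$. Integrating in the two possible orders yields
    \begin{align*}
        \E{\exp\left(\frac{\norm{\q}^2}{8m\theta^2}\right)}=\E{\exp\left(\frac{\ip{\q}{\g}}{2\theta\sqrt m}\right)}\le\E{\exp\left(\frac{\norm{\g}^2}{4}\right)}=2^{d/2}.
    \end{align*}
    Since $8m\theta^2=4\pi/(mL)$, Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:HT}}\label{sec:ProofTheorem}

Set $\eps=\delta\sqrt{\ln(e/\delta)}$. From $1\le\ln(e/\delta)\le1/\delta$ we get $\delta\le\eps\le\sqrt\delta\le1$. For $\T\subset[n]$, consider the random set of points at which $F$ deviates from its mean,
\begin{align*}
    \D_\T=\bigl\{\z\in\V_\T\colon\norm{\z}\le4,\ \norm{(F(\z)-\Fbar(\z))_\T}>2\eps\bigr\}.
\end{align*}
The next lemma is deterministic and is the source of uniformity in $\x$.

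\begin{lemma}\label{lem:Ball}
    Suppose that $\D_\T$ contains no closed ball of $\V_\T$ of radius $\eps$. Then $\norm{F(\x)_\T-\x}\le24\eps$ for all $\x\in\Ssl\cap\V_\T$ with $\norm{\x}=1$.
\end{lemma}

\begin{proof}
    Write $F(\x)_\T-\x=r\vv$ with $r\ge0$ and a unit vector $\vv\in\V_\T$. All points of the ball in $\V_\T$ with center $\x+2\eps\vv$ and radius $\eps$ have norm at most $4$. By assumption one of them, say $\z$, therefore satisfies $\norm{(F(\z)-\Fbar(\z))_\T}\le2\eps$. The vector $\h=\z-\x\in\V_\T$ has $\ip{\vv}{\h}\ge\eps$ and $\norm{\h}\le3\eps$. Using first \eqref{eq:Monotone} and then \eqref{eq:Mean},
    \begin{align*}
        \eps r\le\ip{F(\x)-\x}{\h}\le\ip{F(\z)-\x}{\h}
        &=\ip{(F(\z)-\Fbar(\z))_\T}{\h}+\ip{\Fbar(\z)-\x}{\h}\\
        &\le2\eps\norm{\h}+2\norm{\h}^2\le24\eps^2.\qedhere
    \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HT}]
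    Let $\T$ be a union of two $s$-element subsets of $[n]$, so that $d=|\T|L\le2sL$. Let $\mu$ be the uniform probability measure on $\{\z\in\V_\T\colon\norm{\z}\le4\}$. If $\D_\T$ contains a ball of radius $\eps$, then $\mu(\D_\T)\ge(\eps/4)^d$. By Fubini's theorem and Lemma~\ref{lem:Point} with $t=2\eps$, we have $\E{\mu(\D_\T)}\le2^{d/2}e^{-\eps^2mL/\pi}$. Markov's inequality and $4\sqrt2/\eps\le(e/\delta)^2$ give
    \begin{align*}
        \Prob{\mu(\D_\T)\ge(\eps/4)^d}\le\bigl(4\sqrt2/\eps\bigr)^de^{-\eps^2mL/\pi}\le(e/\delta)^{4sL}e^{-\eps^2mL/\pi}.
    \end{align*}
    There are at most $\binom ns^2\le(en/s)^{2s}$ such sets $\T$, and \eqref{eq:Meas} implies
    \begin{align*}
        2s\ln(en/s)+4sL\ln(e/\delta)\le4\ln(e/\delta)\,s\bigl(\ln(en/s)+L\bigr)\le\frac{\eps^2mL}{2\pi}.
    \end{align*}
    By a union bound, Lemma~\ref{lem:Ball} applies to all of them outside an event of probability at most $e^{-\eps^2mL/(2\pi)}\le e^{-\delta^2mL/(2\pi)}$.

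    Fix $\A$ outside this event and let $\x\in\Ssl$ with $\norm{\x}=1$. Choose one of the above sets $\T$ that contains $\supp(\x)\cup\supp(\hat\x)$. Among all vectors with at most $s$ non-zero rows, $\hat\x$ is closest to $F(\x)$, so $\norm{F(\x)-\hat\x}\le\norm{F(\x)-\x}$. Both $\x$ and $\hat\x$ vanish outside $\T$, so the same holds with $F(\x)_\T$ in place of $F(\x)$. Therefore
    \begin{align*}
        \norm{\x-\hat\x}\le2\norm{F(\x)_\T-\x}&\le48\eps\le48\sqrt\delta.\qedhere
    \end{align*}
\end{proof}

\section{Conclusion}\label{sec:Conclusion}

The uniform guarantee of Maly and Palzer follows from a tail bound at a single point together with the monotonicity of the back projection. Two questions remain open here. First, the factor $\sqrt{\ln(e/\delta)}$ in \eqref{eq:Error} comes from the volume ratio $(4/\eps)^d$, and we do not know an equally short argument that removes it. Second, \eqref{eq:Monotone} holds with any non-decreasing quantizer in place of $\sign$, so one may ask how far the method also shortens the analysis of multi-bit and dithered measurements.

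\end{document}
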